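# Time Reversal and the Memory Cost of Linear State-Space Sources

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linear state-space source updates a vector by a fixed invertible contraction and a symbol-dependent translation. It draws the next symbol from a smooth positive readout. We determine the memory needed to predict such a source backward. For a controllable recurrence and a nondegenerate readout, the optimal excess log loss with $L$ states is $L^{-\beta+o(1)}$. The exponent solves an explicit equation in the Rényi entropy rates and all sums of the decay rates of the recurrence. Almost every softmax model satisfies the hypotheses. Nondegeneracy also holds for an open dense set of smooth readouts when the translations are distinct. The same equation with the decay rates alone bounds the forward loss, and this bound is exact under observability and exponential separation. For controllable, nondegenerate sources the forward exponent is therefore never worse, and it is strictly better above an explicit entropy threshold. This gap survives perturbation, affects typical histories, and can be arbitrarily large. One binary source with a single state variable has exponents $2$ forward and about $0.178$ backward. The same exponents govern the per-symbol loss of finite automata.

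Index terms: Predictive compression, state-space models, time reversal, quantization, Kaplan–Yorke dimension.

## 1 Introduction

Fix a stationary sequence with a finite alphabet, a known law and entropy rate $h$. Forecasting its whole future from a summary $S$ of the past loses $d(S)=I(\text{past};\text{future}\mid S)$ nats. How does the memory needed for a small loss depend on the reading direction? We use three measures.

- $d_L$ is the infimum of $d(S)$ over summaries with at most $L$ values.
- $r_L$ is the infimum of the long-run mean log loss per symbol, minus $h$, over deterministic automata with at most $L$ states. An automaton reads one symbol at a time and forecasts the next from its state.
- $\mathcal H_\varepsilon$ is the infimum of the entropy $H(S)$ over discrete summaries with $d(S)\le\varepsilon$.

Arrows distinguish the source from its reversal. The two have the same entropy rate, so $r_L^{\leftarrow}-r_L^{\rightarrow}$ compares the best log perplexities at equal memory.

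Gao [1] found a source with two hidden states for which $d_L^{\rightarrow}\asymp L^{-5}$ and $d_L^{\leftarrow}\asymp L^{-9}$. That gap comes from rare long runs between resets, and arbitrarily small perturbations can close it. The same paper proves equal exponents for positive two-state sources with invertible updates and separated forecasts. It asks whether more hidden states can change this conclusion.

We show that a continuous state gives a stable and unbounded gap. It already occurs in the simplest model with the linear recurrence and softmax output used in state-space sequence modelling [9].

**Theorem 1.1.** *Let $\lambda\in[2/3,1)$ be rational. Let $a_t\in\{-1,1\}$ be the stationary sequence with*
$$x_t=\lambda x_{t-1}+(1-\lambda)a_t,\qquad \Pr(a_{t+1}=a\mid\text{past})=\frac{e^{ax_t/2}}{2\cosh(x_t/2)} .$$
*There is $\beta_\lambda\in(0,2)$ such that*
$$d_L^{\rightarrow},\,r_L^{\rightarrow}=L^{-2+o(1)},\qquad d_L^{\leftarrow},\,r_L^{\leftarrow}=L^{-\beta_\lambda+o(1)} .$$
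*As $\lambda\to1$, $\beta_\lambda\sim\sqrt{2(1-\lambda)/\log2}$. At $\lambda=0.99$, $0.177<\beta_\lambda<0.179$.*

The forward predictor needs the number $x_t$. The reverse predictor needs a function, the likelihood of the observed future at each possible $x_t$. Put $\chi=-\log\lambda$. The $k$th Taylor coefficient of the log likelihood contracts at rate $k\chi$, so it can absorb at most $k\chi$ nats per symbol. The proof shows that the entropy fills these coefficients in order, which uses about $\sqrt{2h/\chi}$ of them.

In general, a *linear state-space source* has a finite alphabet $\mathcal A$ with at least two symbols and satisfies
$$x_t=f_{a_t}(x_{t-1}),\qquad f_a(x)=Ax+b_a,\qquad \Pr(a_{t+1}=a\mid\text{past})=p_a(x_t).\tag{1}$$
Here $A$ is an invertible real $D\times D$ matrix with spectral radius below one. Choose a Euclidean norm with $\lambda=\|A\|<1$, and a closed ball $\Omega$ about $0$ that every $f_a$ maps into its interior. The *readout* $p$ is positive and $C^\infty$ on $\Omega$.

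Let $\lambda_i$ be the eigenvalues of $A$, ordered so that the *decay rates* $\chi_i=-\log|\lambda_i|$ are nondecreasing. Each direction has a list of rates, counted with multiplicity:
$$\Lambda^{\rightarrow}=\{\chi_1,\dots,\chi_D\},\qquad \Lambda^{\leftarrow}=\{\alpha_1\chi_1+\dots+\alpha_D\chi_D:\ \alpha\in\mathbb Z_{\ge0}^D,\ \alpha\neq0\}.$$
Write $p_w$ for the stationary probability of a word $w$. For $s\ge0$ and $t>0$ put
$$E(s)=\lim_{n\to\infty}\frac{1+s}{n}\log\sum_{|w|=n}p_w^{1/(1+s)},\qquad \rho(t)=\sum_{\chi\in\Lambda,\ \chi t<1}\chi .\tag{2}$$
Define $\beta=\beta(\Lambda)$ and $\Delta(\Lambda)$ by
$$\int_0^\infty\min_{0\le s\le\beta}\big[E(s)+(\beta-s)\rho(t)\big]\,dt=2,\qquad \Delta(\Lambda)=\int_0^\infty\min\{h,\rho(t)\}\,dt.\tag{3}$$
The number $\Delta$ is the Kaplan–Yorke dimension. If the $k$ smallest rates have sum $\Sigma\le h$ and adding the next rate $\chi$ exceeds $h$, then $\Delta=k+(h-\Sigma)/\chi$.

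The lower bounds need hypotheses. For a future $\omega=a_1a_2\cdots$, put $x_j(x)=f_{a_j}\circ\dots\circ f_{a_1}(x)$ and define the log likelihood
$$\varphi_\omega(x)=\sum_{j\ge0}\log\frac{p_{a_{j+1}}(x_j(x))}{p_{a_{j+1}}(x_j(0))}.\tag{4}$$
A *mode* is a nonzero differential operator $\mathcal D$ with constant complex coefficients such that $\mathcal D1=0$ and $\mathcal D(F\circ A)=\zeta\,(\mathcal DF)\circ A$ for all smooth $F$, where $|\zeta|\ge e^{-\chi_1}/|\mathcal A|$. When $D=1$, the modes are multiples of the first finitely many derivatives.

**(C)** *Controllability.* The vectors $A^j(b_a-b_{a'})$, $j\ge0$, span $\mathbb R^D$.

**(N)** *Nondegeneracy.* If $\mathcal D$ is a mode and $\omega,\omega'$ begin with different symbols, then $\mathcal D(\varphi_\omega-\varphi_{\omega'})$ has no zero of infinite order in $\Omega$.

**(O)** *Observability.* For some $k$, the state $x\in\Omega$ is a Lipschitz function of the law of the next $k$ symbols.

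**(S)** *Exponential separation.* For each left eigenvector $\ell$ of $A$ there is $Q$ such that $|\ell\sum_{j<n}A^j(b_{a_j}-b_{a'_j})|\ge e^{-Qn}$ for all large $n$ and all distinct words of length $n$.

**Theorem 1.2.** *For every linear state-space source, and in each direction with its list $\Lambda$,*
$$d_L\le L^{-\beta(\Lambda)+o(1)},\qquad r_L\le L^{-\beta(\Lambda)+o(1)},\qquad \mathcal H_\varepsilon\le\Big(\frac{\Delta(\Lambda)}2+o(1)\Big)\log\frac1\varepsilon .\tag{5}$$
*All three are equalities in reverse under* (C) *and* (N)*. They are equalities forward under* (O) *and* (S)*.*

The reverse formula allows arbitrary overlaps among the maps $f_a$. Its hypotheses are generic and can be checked on explicit models.

**Theorem 1.3.**

1. *Conditions* (C) *and* (N) *persist under small changes of $A$, of the $b_a$, and of the readout in $C^\infty(\Omega)$. For fixed $A$ and distinct $b_a$, the readouts satisfying* (N) *are dense.*
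2. *Let $p_a(x)$ be proportional to $\exp(\theta_a\cdot x+\gamma_a)$. Suppose the products $\lambda_1^{\alpha_1}\cdots\lambda_D^{\alpha_D}$ are pairwise distinct. Suppose also that $(\theta_a-\theta_{a'})\cdot v\ne0$ for $a\ne a'$, whenever $v$ is an eigenvector of $A$ or a difference $b_c-b_{c'}$ with $c\neq c'$. Then* (N) *and* (O) *hold.*

The conditions in part 2 hold for almost every choice of parameters, as does (C). For $D=1$ they require only distinct $\theta_a$ and distinct $b_a$. Since $\Lambda^{\leftarrow}$ contains $\Lambda^{\rightarrow}$, the gap has a fixed sign.

**Corollary 1.4.** *Assume* (C) *and* (N)*. Then $d_L^{\rightarrow}\le L^{o(1)}d_L^{\leftarrow}$ and $r_L^{\rightarrow}\le L^{o(1)}r_L^{\leftarrow}$. Suppose in addition that*
$$h>\sum_{i:\ \chi_i\le2\chi_1}\chi_i .$$
*Then both forward losses are smaller by a positive power of $L$, and $\liminf_{\varepsilon\to0}\mathcal H^{\leftarrow}_\varepsilon/\mathcal H^{\rightarrow}_\varepsilon>1$. These conclusions hold for all nearby linear state-space sources.*

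For one state variable, the threshold says that the source produces information faster than its state forgets.

**Relation to earlier work.** Unequal memory in the two directions was identified in computational mechanics [6] and measured in language models [16]. Marzen and Crutchfield [15] related predictive compression to the dimensions of the set of forecasts. Jurgens and Crutchfield [11] proposed Kaplan–Yorke formulas [12] for those dimensions. Our comparison of log loss with squared error follows Gao [1, Theorem 4.1]. Rounding a filter, and summing one-step losses by the chain rule, appear in Feng and Meng [8]. The function $E$ is Arikan's guessing exponent [2]. Barral and Feng [5] found related changes of regime in the multifractal spectra of self-affine measures.

The function (4) is the involution kernel of [4]. Bárány, Kolossváry and Troscheit [3] use such functions, through a dual iterated function system, to obtain exponential separation. A single derivative of (4) is a series of the kind studied for solenoids and Weierstrass functions [21, 20, 19], and our use of finite-order vanishing follows those papers. Theorem 4.1 is a state-dependent version of results of Hochman [10] and Rapaport [18]; see [13, 14] for recent developments. We prove it directly, using smoothing and two-point comparisons in the spirit of Varjú [22]. The new results are the exact reverse rates, their genericity, and the resulting gap.

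Section 2 describes the forecasts. Sections 3 and 4 prove the two halves of Theorem 1.2, and Section 5 computes the gap. Appendix A contains the information estimate and the analysis of readouts.

## 2 Forecasts and word probabilities

### 2.1 Driving chains

A *driving chain* consists of a compact metric space $X$, $\lambda$-Lipschitz maps $f_a:X\to X$, and positive Lipschitz functions $q_a$ with sum one. It draws $a_{j+1}=a$ with probability $q_a(x_j)$ and moves to $x_{j+1}=f_{a_{j+1}}(x_j)$. Let $Q_x$ be the law of the symbols when $x_0=x$. A geometric series gives, for every word $w$,
$$|\log Q_x[w]-\log Q_{x'}[w]|\le C\operatorname{dist}(x,x').\tag{6}$$
Such a chain has a unique stationary law and is ergodic. The law of $x_j$ converges weakly to it, uniformly in $x_0$ [7, 17]. By (6), stationary word probabilities are multiplicative up to constant factors. The entropy rate is $H(a_1\mid x_0)$.

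Any Lipschitz weights $e^{\psi_a}$ can be normalized to a driving chain. Define $\varphi_\omega$ as in (4), with $e^{\psi_a}$ in place of $p_a$ and a base point $x^*$ in place of $0$. Then
$$\psi_a(x)+\varphi_\omega(f_ax)=\varphi_{a\omega}(x)+\psi^*(a\omega),$$
where $\psi^*(a\omega)=\psi_a(x^*)+\varphi_\omega(f_ax^*)$ is Hölder on the shift. Let $\mu^*$ be the probability eigenmeasure of its Ruelle operator, with eigenvalue $\gamma$. The function $g(x)=\int e^{\varphi_\omega(x)}d\mu^*(\omega)$ satisfies $\sum_ae^{\psi_a}g\circ f_a=\gamma g$. Hence
$$q_a=e^{\psi_a}\,\frac{g\circ f_a}{\gamma g}\tag{7}$$
defines a driving chain.

Apply this to $\psi_a=(1+s)^{-1}\log q_a$ for a chain with word probabilities $p_w$. The resulting *$s$-tilt* has word probabilities comparable to $(p_we^{-|w|E(s)})^{1/(1+s)}$. The function $E$ is convex and analytic, with $E(0)=0$. By the derivative formula for pressure [17], the entropy rate of the tilt and its relative entropy rate with respect to the original chain are
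$$h_s=E'(s)\in[h,\log|\mathcal A|],\qquad c_s=sh_s-E(s).$$

### 2.2 Coordinates for the two forecasts

The source (1) is a driving chain on $\Omega$. Let $\nu$ be its stationary law and $K$ the support of $\nu$. Thus $K$ consists of all sums $\sum_{j\ge0}A^jb_{a_j}$.

Since $x_j(x)=A^jx+x_j(0)$, the series (4) converges with all derivatives, uniformly in $\omega$. Modulo constants, $\varphi_{a\omega}=\log p_a+\varphi_\omega\circ f_a$. The future law from state $x$ has density $e^{\varphi_\omega(x)}$ relative to the future law from $0$. By Bayes' rule, the past given the future $\omega$ has density
$$e^{\varphi_\omega(x_0)}\Big/\int e^{\varphi_\omega}\,d\nu\tag{8}$$
relative to its stationary law.

It follows that the reversed source is also a driving chain. Its states are futures, at distance $\lambda^k$ when their longest common prefix has length $k$. Its maps prepend a symbol, and its probabilities are positive and Lipschitz by (8). The two chains have the same function $E$.

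From now on, $\omega=a_1a_2\cdots$ denotes the sequence being summarized, listed outward from the present. We write $x_0$ for the initial state of the driving chain that generates it. Each direction has a forecast coordinate $u_\omega$ and two ways to measure distance.

- *Forward*, $\omega$ is the past and is generated by the reversed chain. Put $u_\omega=\sum_{j\ge0}A^jb_{a_{j+1}}$. Both $\|\cdot\|$ and $\|\cdot\|_*$ are the Euclidean norm.
- *In reverse*, $\omega$ is the future and is generated by the source chain. Put $u_\omega=\varphi_\omega$ modulo constants. Let $\|F\|=\sup_\Omega|\nabla F|$, and let $\|F\|_*$ be the standard deviation of $F$ under $\nu$.

In both cases $\|\cdot\|_*\ll\|\cdot\|$. Reading a symbol $a$ replaces $u_\omega$ by $u_{a\omega}$, and this update is $\lambda$-Lipschitz for $\|\cdot\|$.

**Lemma 2.1.** *The relative entropy between the forecasts at $\omega$ and $\omega'$ is $O(\|u_\omega-u_{\omega'}\|_*^2)$. For every discrete summary,*
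$$d(S)\ll\mathbb E\,\|u_\omega-\mathbb E[u_\omega\mid S]\|_*^2 .$$
*The opposite inequality holds in reverse, and holds forward under* (O)*.*

*Proof.* All forecasts and their averages have densities between two positive constants. On such densities, relative entropy is comparable to squared $L^2$ distance. Thus $d(S)$ is comparable to the mean squared distance between the forecasts at $\omega$ and at a conditionally independent copy $\omega'$ given $S$. In reverse, (8) makes that distance comparable to $\|u_\omega-u_{\omega'}\|_*$. Forward it is $O(|u_\omega-u_{\omega'}|)$, and (O) gives the lower comparison. Finally, $\mathbb E\|u_\omega-u_{\omega'}\|_*^2$ is twice the expression in the lemma. □

### 2.3 The exponent equation

Let $\Theta(\beta,\rho)$ be the minimum in (3). Because $h\le E'\le\log|\mathcal A|$, raising $\beta$ by $\delta$ raises $\Theta$ by at least $\delta\min\{h,\rho\}$. Also $\Theta\le\beta\min\{\log|\mathcal A|,\rho\}$. Hence (3) has a unique solution, and
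$$2/\Delta^+(\Lambda)\le\beta(\Lambda)\le2/\Delta(\Lambda),\tag{9}$$
where $\Delta^+$ is defined with $\log|\mathcal A|$ in place of $h$.

Only finitely many rates matter. Forward, put $\Lambda_*=\Lambda^{\rightarrow}$. In reverse, let $\Lambda_*$ consist of the members of $\Lambda^{\leftarrow}$ that are at most $\chi_1+\log|\mathcal A|$. This list contains a multiple of $\chi_1$ larger than $\log|\mathcal A|$.

Let $t_1<\dots<t_m$ be the distinct reciprocals of the members of $\Lambda_*$. Put $t_0=0$ and $\tau_i=t_i-t_{i-1}$. Let $\rho_i$ be the sum of the members that are at most $1/t_i$. Then $\rho(t)=\rho_i$ on $(t_{i-1},t_i)$, except on the first reverse interval. There $\rho(t)\ge\rho_1>\log|\mathcal A|$, so replacing $\rho(t)$ by $\rho_1$ changes neither integrand in (3).

Write $\beta=\beta(\Lambda)$. Let $s_i$ be the largest $s\in[0,\beta]$ with $E'(s)\le\rho_i$, or $0$ if there is none. This minimizes the expression defining $\Theta(\beta,\rho_i)$. The $s_i$ are nonincreasing, and $s_1=\beta$ in reverse. Checking the interior and the two endpoint cases gives $\Theta(\beta,\rho_i)=\beta\min\{h_{s_i},\rho_i\}-c_{s_i}$. Therefore
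$$2=\sum_i\tau_i\big[E(s_i)+(\beta-s_i)\rho_i\big]=\sum_i\tau_i\big[\beta\min\{h_{s_i},\rho_i\}-c_{s_i}\big].\tag{10}$$
The first form will give the upper bound and the second the lower bound.

## 3 Memories that attain the rates

We first cover the forecasts that share a given recent word. Put
$$\Psi(t)=\sum_{\chi\in\Lambda}(1-\chi t)_+=\int_t^\infty\rho .$$

**Lemma 3.1.** *Fix $t>0$, or $t\ge0$ in the forward direction. Uniformly over words $w$ of length $k=\lfloor tn\rfloor$, the set of all $u_{w\sigma}$ is covered by $e^{n\Psi(t)+o(n)}$ balls of radius $e^{-n}$ for $\|\cdot\|$.*

*Proof.* Let $B$ be a matrix with decay rates $\chi$. Splitting into generalized eigenspaces covers the image of a bounded set under $B^k$ by $\exp(\sum_\chi(n-\chi k)_++o(n))$ such balls. Forward, take $B=A$.

In reverse, $\varphi_{w\sigma}(x)$ equals a function determined by $w$ plus $\varphi_\sigma(y+A^kx)$, where $y=x_k(0)$. Replace $\varphi_\sigma$ by its Taylor polynomial of degree $R$ at $y$. The error has norm $O(\lambda^{(R+1)k})$, which is $o(e^{-n})$ for a large fixed $R$. These polynomials form a bounded set. The map $BP=P\circ A$ on polynomials modulo constants has eigenvalues $\prod\lambda_i^{\alpha_i}$ with $1\le|\alpha|\le R$. Its decay rates belong to $\Lambda^{\leftarrow}$. □

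*Proof of the upper bounds in Theorem 1.2.* Put $k_i=\lfloor t_in\rfloor$, and let $N_i=e^{n\Psi(t_i)+o(n)}$ be the covering bound at $t_i$.

**Entropy.** Since the $\rho_i$ decrease, $\Delta=ht_i+\Psi(t_i)$ for some $i$, with $i\ge1$ in reverse. Store the first $k_i$ symbols and the index of a covering ball. This summary has entropy at most $n\Delta+o(n)$ and loss $O(e^{-2n})$.

**A fixed number of states.** Set $s_0=\beta$, $s_{m+1}=0$ and $\pi_i=(s_i-s_{i+1})/\beta$ for $0\le i\le m$. These weights sum to one, and $\pi_0=0$ in reverse. Summation by parts gives
$$\beta\sum_i\pi_i\Psi(t_i)=\sum_i\tau_i(\beta-s_i)\rho_i .$$

Cut $\omega$ at the positions $k_i$ into blocks $w_1,\dots,w_m$. Let $\eta_i$ be the law proportional to $p_w^{1/(1+s_i)}$ on words of length $k_i-k_{i-1}$. Define
$$g_n(\omega)=\min_{i:\ \pi_i>0}\frac{N_i}{\eta_1(w_1)\cdots\eta_i(w_i)} .$$
For each $i$, the prefixes whose ratio is at most $L$ need at most $L$ balls in total, because the product of the $\eta_j$ is a probability. Thus $(m+1)L$ balls of radius $e^{-n}$ cover the forecasts with $g_n\le L$.

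Bound the minimum by the geometric mean with weights $\pi_i$. Using (6) and then (10),
$$\mathbb E g_n^\beta\le C\prod_iN_i^{\beta\pi_i}\prod_{i\ge1}\sum_wp_w\,\eta_i(w)^{-s_i}=C\prod_iN_i^{\beta\pi_i}\prod_{i\ge1}\Big(\sum_wp_w^{1/(1+s_i)}\Big)^{1+s_i}=e^{2n+o(n)} .$$

Choose a forecast in each nonempty ball, for every $n\le\lceil\beta\log L\rceil$. This gives a set $\mathcal C$ of $O(L\log L)$ centres. If $\operatorname{dist}(u_\omega,\mathcal C)>2e^{-n}$ for such an $n$, then $g_n(\omega)>L$. Markov's inequality gives
$$\mathbb E\operatorname{dist}(u_\omega,\mathcal C)^2\ll L^{-2\beta}+\sum_{n\le\lceil\beta\log L\rceil}e^{-2n}L^{-\beta}e^{2n+o(n)}=L^{-\beta+o(1)} .$$
Lemma 2.1 proves the bound on $d_L$.

**Updating one symbol at a time.** Fix $k$ with $\lambda^k\le1/4$. The automaton stores a centre and fewer than $k$ pending symbols. It forecasts from the centre updated by those symbols. After $k$ symbols it rounds to the nearest centre.

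If $e$ is the error just after one rounding, the error after the next is at most $2\lambda^ke+\operatorname{dist}(u,\mathcal C)$. Here $u$ is the true coordinate at that time. The limiting root mean square error is therefore at most twice that of $\operatorname{dist}(u_\omega,\mathcal C)$. The number of states is $O(|\mathcal C|)$, and Lemma 2.1 bounds the loss at each step. □

## 4 Matching lower bounds

### 4.1 The information carried by one symbol

Consider a stationary driving chain with state law $\nu_q$ and entropy rate $h_q$. Let $B$ be an invertible map of a finite-dimensional Euclidean space $V$, with spectral radius below one. For Lipschitz functions $\xi_a:X\to V$, put
$$Y=Y(x_0,\omega)=\sum_{j\ge0}B^j\xi_{a_{j+1}}(x_j).\tag{11}$$
Call $Y$ *separating* if it has the following property. For every complex eigenfunctional $\ell$ of $B$ and every $c>0$, there is $Q$ such that
$$\nu_q\{x:\ |\ell(Y(x,w\sigma)-Y(x,w'\sigma))|\le e^{-Qn}\}\le e^{-cn}\tag{12}$$
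for all large $n$, all distinct $w,w'\in\mathcal A^n$ and all tails $\sigma$. This property passes to quotients by invariant subspaces.

**Theorem 4.1.** *If $Y$ is separating, then $I(a_1;Y\mid x_0)\ge\min\{h_q,\ -\log|\det B|\}$.*

The proof is in Appendix A.1. Forward, take $V=\mathbb R^D$, $B=A$ and $Y=u_\omega$. Condition (S) gives (12) for every tilt.

In reverse, let $BP=P\circ A$ act on polynomials of degree at most $R$ modulo constants, where $R\chi_1\ge\chi_1+\log|\mathcal A|$. Let $V$ be the spectral subspace with decay rates $\Lambda_*$. Define $Y(x,\omega)$ as the spectral projection to $V$ of the Taylor polynomial of $z\mapsto\varphi_\omega(x+z)$. Define $\xi_a(x)$ from $\log p_a$ in the same way. The recursion for $\varphi_\omega$ gives (11).

**Lemma 4.2.** *Assume* (C)*, and consider the reverse direction.*

1. *For each $\epsilon>0$ and all $x\in K$, $\ |Y(x,\omega)-Y(x,\omega')|\le C_\epsilon\|u_\omega-u_{\omega'}\|_*^{1/(1+\epsilon)}$.*
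2. *Under* (N)*, $Y$ is separating for every driving chain on $\Omega$ with the maps $f_a$.*

This is proved in Appendix A.2. The forward analogue of part 1 is immediate.

We also use upper semicontinuity of conditional entropy. If $a$ is finite-valued, then $H(a\mid Z)$ is the infimum of the mean log loss over continuous forecasts bounded away from zero. It is therefore upper semicontinuous under weak convergence of the joint law.

### 4.2 Histories that a small memory must miss

*Proof of the lower bounds in Theorem 1.2.* We change the law of $\omega$ so that its forecasts carry more information than $L$ states can hold. We then pay for the change of law.

**A tilted law.** Keep the stationary law of $x_0$. Draw the symbols in positions $k_{i-1}<j\le k_i$ from the $s_i$-tilt, and use the original chain after $k_m$. Call the resulting law $\mathbb P_n$, and put
$$F=\sum_i\tau_i\min\{h_{s_i},\rho_i\},\qquad c=\sum_i\tau_ic_{s_i}.$$
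By (10), $\beta F=2+c$. By the ergodic theorem and (6), the log density of $\mathbb P_n$ relative to the original law is $nc+o(n)$ in $\mathbb P_n$-probability.

Let $O=Y+e^{-n}G$, where $G$ is an independent standard Gaussian in $V$. We claim that under $\mathbb P_n$,
$$I(\omega;O\mid x_0)\ge nF-o(n).\tag{13}$$

Fix $\epsilon>0$ and take $(t_{i-1}+\epsilon)n\le j\le(t_i-\epsilon)n$. Given $x_0$ and $a_1,\dots,a_j$, the observation $O$ determines
$$Z_j=\Pi_i\big(Y(x_j,a_{j+1}a_{j+2}\cdots)+e^{-n}B^{-j}G\big).$$
Here $\Pi_i$ is the spectral projection onto the decay rates at most $1/t_i$. The projected noise tends to zero, since $j/t_i\le(1-\epsilon/t_i)n$. Uniformly in these $j$, the law of $(x_j,a_{j+1},Z_j)$ converges weakly to that of $(x_0,a_1,\Pi_iY)$ for the stationary $s_i$-tilt.

The entropy $H(a_{j+1}\mid x_j)$ converges to $h_{s_i}$. Upper semicontinuity and Theorem 4.1, applied to $\Pi_iY$, give
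$$I(a_{j+1};O\mid x_0,a_1,\dots,a_j)\ge I(a_{j+1};Z_j\mid x_j)\ge\min\{h_{s_i},\rho_i\}-o(1).$$
Sum over $j$ by the chain rule and let $\epsilon\to0$. This proves (13).

**The loss of a summary.** Given $S$, call $\omega$ *far* if
$$\|u_\omega-\mathbb E[u_\omega\mid S]\|_*>e^{-(1+\epsilon)n},$$
where the conditional mean uses the original law. Let $J=S$ when $\omega$ is not far, and give $J$ one extra value otherwise.

Given $x_0$ and an ordinary value of $J$, Lemma 4.2 confines $Y$ to a set of diameter $O_\epsilon(e^{-n})$. The remaining information in $O$ is then $O_\epsilon(1)$. On the far event it is $O(n)$, since $Y$ is bounded. Thus, under $\mathbb P_n$,
$$nF-o(n)\le H(J)+O_\epsilon(1)+Cn\,\mathbb P_n(\text{far}).\tag{14}$$

If $S$ has at most $L$ values, take $n=\lceil\log L/(F-\epsilon)\rceil$. Then $\mathbb P_n(\text{far})$ is bounded below by a positive constant, uniformly in $S$. The far event therefore has original probability $\gg e^{-(c+\epsilon)n}$. Lemma 2.1 gives $d(S)\gg e^{-(2+c+3\epsilon)n}$. Letting $\epsilon\to0$ proves $d_L\ge L^{-\beta-o(1)}$.

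For the entropy bound, repeat the argument with every $s_i$ replaced by $0$. Then $\mathbb P_n$ is the original law and $F=\Delta$. If $d(S)\le e^{-2(1+2\epsilon)n}$, the far event has probability $o(1)$. Since $H(J)\le H(S)+\log2$, (14) gives $H(S)\ge n\Delta-o(n)$.

**Automata.** Let $S_t$ be the state of an automaton with $L$ states. Running it from $S_t$ defines a forecast for the next $k$ symbols. Its total mean excess loss on those symbols is at least $I(\text{past};\text{next }k\text{ symbols}\mid S_t)$.

By the chain rule, this information differs from $d(S_t)$ by the whole-future loss, at time $t+k$, of the summary consisting of $S_t$ and those symbols. That loss is $O(\lambda^{2k})$ by Lemma 2.1. Averaging over $t$ gives
$$r_L\ge\frac{d_L-C\lambda^{2k}}k .$$
Take $k$ to be a large multiple of $\log L$. □

## 5 The direction and size of the gap

### 5.1 When the gap appears

*Proof of Corollary 1.4.* We have $\rho^{\leftarrow}\ge\rho^{\rightarrow}$, so $\beta(\Lambda^{\leftarrow})\le\beta(\Lambda^{\rightarrow})$ and $\Delta(\Lambda^{\leftarrow})\ge\Delta(\Lambda^{\rightarrow})$. Compare the forward upper bounds with the reverse equalities in Theorem 1.2.

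Let $h_*$ be the sum in the corollary. For $t$ slightly below $1/(2\chi_1)$, we have $\rho^{\rightarrow}(t)=h_*$ and $\rho^{\leftarrow}(t)\ge h_*+2\chi_1$. If $h>h_*$, both integrands in (3) are strictly larger in reverse on this interval. Both comparisons are then strict.

The rate $h$ is continuous in the parameters, by uniqueness of the stationary law, and $h_*$ is upper semicontinuous. Together with Theorem 1.3 this proves stability. □

The threshold is exact for the two Kaplan–Yorke dimensions. The functions $\rho^{\rightarrow}$ and $\rho^{\leftarrow}$ agree for $t\ge1/(2\chi_1)$ and are at least $h_*$ before that time. Hence $\Delta(\Lambda^{\leftarrow})=\Delta(\Lambda^{\rightarrow})$ when $h\le h_*$.

### 5.2 Slowly forgetting sources

The forward dimension is at most $D$. The reverse dimension grows with the time scale of the recurrence.

**Proposition 5.1.** *Let $\chi_i=\kappa_i/T$ for fixed $\kappa_i>0$, and suppose $h\to h_0>0$ as $T\to\infty$. Then*
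$$\Delta(\Lambda^{\leftarrow})\sim\Big(\frac{(D+1)h_0}{D}\Big)^{D/(D+1)}\big(D!\,\chi_1\cdots\chi_D\big)^{-1/(D+1)}\asymp T^{D/(D+1)} .$$
*For a fixed alphabet, $\beta(\Lambda^{\leftarrow})\asymp T^{-D/(D+1)}$.*

*Proof.* Count lattice points in a simplex. As $yT\to\infty$, the number of reverse rates below $y$ is asymptotic to $y^D/(D!\prod\chi_i)$. Their sum is asymptotic to $Dy/(D+1)$ times that number. Choose $y$ so that the sum is $h$. The last assertion follows from (9). □

*Proof of Theorem 1.1.* Condition (C) is clear, and Theorem 1.3 gives (N) and (O). A nonzero polynomial with coefficients in $\{0,\pm1\}$ has no rational root in $(0,1)$. Clearing denominators gives (S).

Stationarity and $x\tanh(x/2)\le x^2/2$ give
$$\mathbb Ex_t^2\le\lambda^2\,\mathbb Ex_t^2+\lambda(1-\lambda)\,\mathbb Ex_t^2+(1-\lambda)^2,$$
so $\mathbb Ex_t^2\le1-\lambda$. A sign with mean $\mu$ has entropy at least $\log2-\mu^2$. Therefore
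$$\log2-(1-\lambda)/4\le h\le\log2 .$$

For $\lambda\ge2/3$ this gives $h>\chi=-\log\lambda$. The forward equation (3) then reads $\beta=2$, and the proof of Corollary 1.4 gives $\beta_\lambda<2$. Proposition 5.1 and (9) give the asymptotic formula.

At $\lambda=0.99$, both $h/\chi$ and $(\log2)/\chi$ lie between $68.7$ and $69$. Since $1+\dots+11=66$, both $\Delta$ and $\Delta^+$ lie between $11.22$ and $11.25$. Apply (9). □

### 5.3 Real coordinates and separated forecasts

The reverse exponent also limits predictors with real-valued memory.

**Proposition 5.2.** *Assume* (C) *and* (N)*. Suppose the exact reverse forecast is a Lipschitz function, in Hellinger distance, of a bounded $\mathbb R^k$-valued statistic of the future. Then $k\ge2/\beta(\Lambda^{\leftarrow})$.*

*Proof.* By (8), Hellinger distance is comparable to $\|\cdot\|_*$. Cutting the range of the statistic into at most $L$ equal cubes gives $d_L^{\leftarrow}\ll L^{-2/k}$. □

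At $\lambda=0.99$, the source in Theorem 1.1 thus needs at least twelve such coordinates in reverse.

Separation does not remove the gap. Take the binary softmax source with
$$A=\operatorname{diag}(99/100,\,1/7),\qquad b_\pm=\pm(1/100,\,6/7),\qquad\theta_\pm=\pm(1/4,\,1/4),\qquad\gamma_\pm=0 .$$
It satisfies (C), (N), (O) and (S), by the arguments above. The second coordinate separates $f_+(K)$ from $f_-(K)$. In reverse, futures with different first symbols give different forecasts, by Lemma 4.2 and the cylinder estimate in its proof.

Here $h\ge\log2-\tanh^2(1/2)>0.479$. Formula (9) gives a forward exponent above $1.4$ and a reverse exponent below $0.22$. The state updates are invertible, and the forecasts are separated in both directions.

## Conclusion

For a controllable, nondegenerate linear state-space source, reversal replaces the decay rates of the recurrence by all their sums. The resulting cost in memory is stable, appears in the entropy of the memory, and grows without bound as the recurrence slows.

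Our sources have a continuum of states. Gao's question for finitely many hidden states is not settled here. Nor do we treat nonlinear recurrences or matrices that depend on the symbol. In those cases the linear action on Taylor coefficients varies along the sequence, whereas Theorem 4.1 uses one matrix. Do sums of Lyapunov exponents still determine the reverse dimension?

## A Proofs of the information and readout estimates

### A.1 Information in a contracting series

We prove Theorem 4.1 by induction on $\dim V$. The case $V=0$ is trivial. Adding Gaussian noise will identify a subspace $W$ along which $Y$ is locally uniform. If $W\ne0$, we pass to the quotient. If $W=0$, we show that $Y$ retains all the entropy of the symbols.

Write $\rho=-\log|\det B|$ and $i_\infty=I(a_1;Y\mid x_0)$. Let $\mathfrak h$ denote differential entropy, and write $a_1^k$ for $a_1\cdots a_k$.

**Noisy observations.** Let $G_j$, $j\in\mathbb Z$, be independent standard Gaussians in $V$, independent of the chain. Put
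$$O_N=Y+\sum_{j\ge N}B^jG_j,\qquad U_N=B^{-N}O_N .$$
The noise $U_N-B^{-N}Y$ has a fixed nondegenerate Gaussian law. The observation $O_{N-1}$ is obtained from $O_N$ by adding independent noise. Hence $i_N=I(a_1;O_N\mid x_0)$ is nondecreasing. Its limit is $i_\infty$, by data processing and upper semicontinuity of conditional entropy.

Given $x_0$ and $a_1^j$, the observation $O_N$ is an invertible affine image of a copy of $O_{N-j}$ started at $x_j$. Stationarity and the chain rule give
$$I(a_1^k;O_N\mid x_0)=\sum_{j<k}i_{N-j},\qquad I(\omega;O_N\mid x_0)=I(\omega;O_{N-1}\mid x_0)+i_N.\tag{15}$$
In particular $I(\omega;O_n\mid x_0)\le ni_\infty+C$. Subtracting two instances of the first identity and telescoping gives
$$I(a_1^{N-m};O_N\mid O_{N-M},x_0)\le M(i_\infty-i_{m-M})\qquad(M\ge1,\ N>m).\tag{16}$$

Put $Z=\sum_{j=1}^MB^{-j}G_{N-j}$. This vector is independent of $(x_0,\omega,U_N)$, and $U_N+Z=B^{-M}U_{N-M}$. Also $I(\omega;O_N\mid x_0)$ equals $\mathfrak h(U_N\mid x_0)$ minus a constant. Thus (15) gives
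$$I(Z;U_N+Z\mid x_0)=\mathfrak h(U_N+Z\mid x_0)-\mathfrak h(U_N\mid x_0)=\sum_{N-M<l\le N}(\rho-i_l).\tag{17}$$

**Translations that become invisible.** Let $P_{N,x}$ be the law of $U_N$ given $x_0=x$. Let $\delta_N(v,x)$ be its total variation distance from its translate by $v$. This is symmetric and subadditive in $v$. The Gaussian noise makes it uniformly Lipschitz in $v$.

Moreover, (6) and the Lipschitz dependence of $Y$ on $x$ give
$$\operatorname{TV}(P_{N,x},P_{N,x'})\le C_N\operatorname{dist}(x,x').\tag{18}$$

Conditioning on the first symbol gives $\delta_{N+1}(v,x)\le\sum_aq_a(x)\delta_N(v,f_ax)$. The means of $\delta_N(v,\cdot)$ under $\nu_q$ therefore decrease to a limit $\delta(v)$. Iterating the inequality and using convergence of the chain gives $\limsup_N\delta_N(v,x)\le\delta(v)$ for every $x$. Together these imply convergence in $L^1(\nu_q)$. By the Lipschitz bound,
$$\int\sup_{|v|\le R}|\delta_N(v,x)-\delta(v)|\,d\nu_q(x)\longrightarrow0\qquad\text{for every }R.\tag{19}$$

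The set $W=\{\delta=0\}$ is a closed subgroup of $V$. Since $U_{N-1}=BU_N+G_{N-1}$, we have $\delta(Bv)\le\delta(v)$ and $BW\subset W$. The identity component $W_0$ of $W$ is a subspace, is open in $W$, and satisfies $BW_0=W_0$. For $v\in W$, the vectors $B^kv$ tend to zero and so enter $W_0$. Hence $v\in W_0$. Thus $W$ is an invariant subspace.

**The case $W\neq0$.** Identify $V/W$ with $W^\perp$. Use bars for orthogonal projections and for quantities in the quotient. Split
$$I(Z;U_N+Z\mid x_0)=I(\bar Z;U_N+Z\mid x_0)+I(Z;U_N+Z\mid\bar Z,x_0).$$

For fixed $M$, the second term tends to zero as $N\to\infty$. Indeed, given $\bar Z$, the vector $Z$ is a constant plus a Gaussian in $W$. By convexity, the term is at most the mean of $D_{\rm KL}(P_{N,x_0}+v\,\|\,P_{N,x_0})$. Here $v$ is the difference of two independent copies of that Gaussian.

Fix $v\in W$. The likelihood ratio tends to one in $L^1$, averaged over $x_0$, because $\delta(v)=0$. It is bounded in $L^2$ by data processing from the Gaussian noise. The mean divergence therefore tends to zero. It is also at most $C|v|^2$, so dominated convergence applies.

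The first term can only increase if we also condition on $a_1^{N-M}$, since $Z$ is independent of the chain. By stationarity, this gives the same term with $N=M$. In that case $U_M+Z=B^{-M}O_0$, and
$$I(\bar Z;O_0\mid x_0)=I(\bar Z;\bar O_0\mid x_0)+I(\bar Z;O_0\mid\bar O_0,x_0)\le\sum_{l=1}^M(\bar\rho-\bar\imath_l)+C .$$
The sum is (17) in the quotient. For the constant, note that $\bar Z$ and $\bar O_0$ do not involve the $W$-component of $G_0$. The last information is thus at most $\mathfrak h(O_0-\bar O_0)-\mathfrak h(G_0-\bar G_0)$, which does not depend on $M$.

Let $N\to\infty$ in (17), divide by $M$, and let $M\to\infty$. We obtain $\rho-i_\infty\le\bar\rho-\bar\imath_\infty$. By induction,
$$i_\infty\ge\min\{h_q,\bar\rho\}+\rho-\bar\rho\ge\min\{h_q,\rho\}.$$

**The case $W=0$.** Write $\omega=w\sigma$ with $|w|=n$, and put $J_N=I(w;O_N\mid x_0,\sigma)$. Then $J_n\le ni_\infty+C$. We claim that the increments $J_N-J_{N-1}$ are bounded and that
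$$J_N-J_{N-1}\longrightarrow0\quad\text{as }N-n\to\infty,\ \text{uniformly in }n.\tag{20}$$

Let $w'$ be a conditionally independent copy of $w$ given $(x_0,\sigma,O_{N-1})$. Put
$$v=B^{-N}\big(Y(x_0,w'\sigma)-Y(x_0,w\sigma)\big).$$
Replacing $w$ by $w'$ preserves its joint law with $(x_0,\sigma,O_{N-1})$. So $v$ is the difference of two vectors, each with the fixed Gaussian law of $B^{-N}(O_{N-1}-Y)$. In particular its fourth moment is bounded.

Given $(x_0,w,\sigma,O_{N-1})$, the vector $U_N$ is Gaussian with a fixed nondegenerate covariance. Its mean is a fixed linear function of $B^{-N}O_{N-1}$ and $B^{-N}Y$. Convexity of relative entropy gives
$$J_N-J_{N-1}=I(w;O_N\mid O_{N-1},x_0,\sigma)\le C\,\mathbb E|v|^2 .$$
It suffices to prove that $v\to0$ in probability.

Fix $M$ and $m$, and put $k=N-m>n$. Let $y=(x_0,a_1^k)$, and obtain $y'$ by replacing $w$ with $w'$. These have the same law. Let $P_y$ and $\widetilde P_y$ be the conditional laws of $U_N$ and $U_N+Z$ given $y$. Let $\mathcal K$ be the conditional law of $U_N$ given $U_N+Z$ and $x_0$.

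By (16) and Pinsker's inequality, the mean distance between $P_y$ and $\mathcal K\widetilde P_y$ is at most $(M(i_\infty-i_{m-M})/2)^{1/2}$. The same holds for $y'$, with the same kernel. Hence
$$\mathbb E\operatorname{TV}(P_y,P_{y'})\le\mathbb E\operatorname{TV}(\widetilde P_y,\widetilde P_{y'})+\sqrt{2M(i_\infty-i_{m-M})}.\tag{21}$$

The laws $P_y$ and $P_{y'}$ are translates of $P_{m,x_k}$ and $P_{m,x_k'}$. The two states are at distance $O(\lambda^{k-n})$, because their last $k-n$ symbols agree. For the same reason, the two translations differ by $v+O_m(\lambda^{k-n})$. By (18),
$$\operatorname{TV}(P_y,P_{y'})=\delta_m(v,x_k)+O_m(\lambda^{k-n}).$$
Since $Z$ contains the independent summand $B^{-M}G_{N-M}$, we also have
$$\operatorname{TV}(\widetilde P_y,\widetilde P_{y'})\le C|B^Mv|+O_m(\lambda^{k-n}).$$

The state $x_k$ has law $\nu_q$, and the laws of $v$ are tight. By (19), $\mathbb E|\delta_m(v,x_k)-\delta(v)|\le\epsilon_m$, where $\epsilon_m\to0$ uniformly in $n$ and $N$. This needs no independence between $v$ and $x_k$. Thus (21) gives
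$$\limsup_{N-n\to\infty}\mathbb E\delta(v)\le\epsilon_m+C\|B^M\|+\sqrt{2M(i_\infty-i_{m-M})}.$$
Let $m\to\infty$ and then $M\to\infty$. The function $\delta$ is continuous and positive away from zero, so $v\to0$ in probability. This proves (20).

**Decoding the word.** It follows from (20) that $J_{Q'n}\le ni_\infty+o(n)$ for every fixed integer $Q'\ge1$. By (6), the law of $(x_0,\sigma)$ is at most a constant times a product law with first marginal $\nu_q$.

Apply (12) to one eigenfunctional with $c>2\log|\mathcal A|$, and take a union bound over pairs of words. With probability tending to one, the points $Y(x_0,w\sigma)$, $w\in\mathcal A^n$, are separated by $\gg e^{-Qn}$. For large $Q'$, the noise in $O_{Q'n}$ is much smaller than this with probability tending to one. Fano's inequality gives
$$J_{Q'n}\ge H(w\mid x_0,\sigma)-o(n)=nh_q-o(n),$$
since $I(w;\sigma\mid x_0)$ is bounded by (6). Therefore $i_\infty\ge h_q$. □

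### A.2 Taylor coefficients on the set of states

We prove Lemma 4.2. For a word $w$, let $f_w$ apply its symbols in chronological order, so $f_{zw}=f_w\circ f_z$. Put $\kappa=1/\|A^{-1}\|$. Composition with $A^k$ preserves homogeneous degrees. It multiplies the norm of a homogeneous polynomial of degree $r$ by at least a constant times $\kappa^{rk}$.

**No nonzero polynomial vanishes on $K$.** Suppose a polynomial of degree $R\ge1$ vanishes there. In the sum $\sum_jA^jb_{a_j}$, vary the symbols at $R$ distinct positions and take the alternating sum of the values. The symmetric $R$-linear form of the leading part then vanishes on $(A^{j_1}v_1,\dots,A^{j_R}v_R)$. Here the $j_i$ are distinct and the $v_i$ are differences of the $b_a$.

By (C), the Cayley–Hamilton theorem and invertibility, the vectors $A^jv$ from any $D$ consecutive positions span $\mathbb R^D$. Using $R$ disjoint groups of positions shows that the form is zero, a contradiction.

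On polynomials of bounded degree, the supremum over $K$ is therefore a norm. Likewise $\|\cdot\|_*$ is a norm modulo constants.

**Recovering coefficients from the loss.** Let $F=\varphi_\omega-\varphi_{\omega'}$ and $x\in K$. For any $k$, write $x=f_w(z_0)$ with $|w|=k$ and $z_0\in K$. Each symbol has probability at least some $c>0$, so $\nu\ge c^k(f_w)_*\nu$. Hence $\|F\circ f_w\|_*\le c^{-k/2}\|F\|_*$.

Let $T$ be the Taylor polynomial of $F$ at $x$ of degree $R'\ge R$. On $\Omega$,
$$F(f_wz)=T(A^k(z-z_0))+O_{R'}(\lambda^{(R'+1)k}).$$
Norm equivalence, which is uniform in $z_0$, bounds the coefficients of degrees $1,\dots,R$. It gives
$$|Y(x,\omega)-Y(x,\omega')|\le C_{R'}\,\kappa^{-Rk}\big(c^{-k/2}\|F\|_*+\lambda^{(R'+1)k}\big).$$
For small $\|F\|_*>0$, take $k=\lceil\epsilon'\log(1/\|F\|_*)\rceil$ with $\epsilon'$ small. Then choose $R'$ so that $\lambda^{(R'+1)k}\le\|F\|_*$. Both $\epsilon'$ and $R'$ can be chosen in terms of $\epsilon$ alone. If $\|F\|_*=0$, let $k\to\infty$ with $R'$ large. This proves part 1.

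**A cylinder on which a difference is not small.** An eigenfunctional $\ell$ of $B$ on $V$ has the form $\ell Y(x,\omega)=\mathcal D\varphi_\omega(x)$ for a mode $\mathcal D$. Let $\mathcal F$ consist of the functions $\mathcal D(\varphi_\omega-\varphi_{\omega'})$ with different first symbols. This family is compact in $C^\infty(\Omega)$. By (N), there are $r$ and $c>0$ such that every member has, at every point, a derivative of order at most $r$ and modulus at least $c$.

We claim that there are $k_0$ and $C$ with the following property. For each $F\in\mathcal F$ and each word $y$ with $|y|\ge k_0$, some word $z$ of length $k_0$ satisfies
$$|F|\ge e^{-C|y|}\quad\text{on }f_{zy}(\Omega).\tag{22}$$

Choose $R'\ge r$ with $\lambda^{R'+1}<\kappa^r$. Taylor expansion at $f_y(0)$ writes $F\circ f_y$ as a polynomial $P$ of degree at most $R'$, with error $O(\lambda^{(R'+1)|y|})$. Its norm is $\gg\kappa^{r|y|}$. At some point of $K$, $|P|$ is comparable to this norm, and the Lipschitz constant of $P$ is at most a constant times the norm.

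For large fixed $k_0$, $|P|$ therefore stays comparable to its norm on a set $f_z(\Omega)$ containing that point. The Taylor error is negligible when $|y|\ge k_0$. This proves (22).

**Separation.** Let distinct words $w,w'$ of length $n$ have longest common prefix $v$. Then
$$\ell\big(Y(x,w\sigma)-Y(x,w'\sigma)\big)=\zeta^{|v|}F(f_vx)$$
for some $F\in\mathcal F$.

For $x$ distributed as $\nu_q$, reveal the symbols that produced $x$ backward, in blocks of length $k_0$. By (6), each possible block has conditional probability at least some $c_0>0$. After the first block, apply (22) with $y$ equal to the revealed word followed by $v$. Each further block succeeds with conditional probability at least $c_0$.

After $j$ blocks, we have $|F(f_vx)|\ge e^{-C(n+jk_0)}$ outside a set of probability $(1-c_0)^{j-1}$. Taking $j$ to be a large multiple of $n$ proves (12). □

### A.3 Nondegenerate readouts

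We prove Theorem 1.3.

**Openness.** Condition (C) is a rank condition. A mode of order $k$ has $|\zeta|\le e^{-k\chi_1}$, so its order is locally bounded in $A$. Suppose a convergent sequence of sources fails (N). Normalize the offending modes and pass to a subsequence on which the modes, their eigenvalues, the two futures and the point converge. Every derivative of (4) is jointly continuous in these data and the source. The limiting source therefore fails (N).

**A criterion from singularities.** Suppose the differences $\varphi_\omega-\varphi_{\omega'}$ are computed from weights $e^{\psi_a}$ with $\psi_a=e_a+G$. Here the $e_a$ are entire and $G$ is real analytic on $\mathbb R^D$. Fix a mode, and assume the following about $g=\mathcal DG$.

1. It extends meromorphically to $\mathbb C^D$ and is holomorphic in some tube $|\operatorname{Im}z|<R$.
2. It is not entire.
3. For $v=b_{a'}-b_a$ with $a\ne a'$, the function $g(\,\cdot+kv)$ is holomorphic on any given bounded set once $k$ is large.

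We claim that (N) holds for this mode. Let $R_0<\infty$ be the largest radius in condition 1. For futures with different first symbols,
$$\mathcal D(\varphi_\omega-\varphi_{\omega'})(x)=\sum_{j\ge0}\zeta^j\big[\mathcal D\psi_{a_{j+1}}(x_j)-\mathcal D\psi_{a'_{j+1}}(x'_j)\big].$$
This is real analytic on $\mathbb R^D$. If it has a zero of infinite order, it vanishes identically.

Put $y=Ax+b_{a_1}$ and $v=b_{a_1'}-b_{a_1}$. The term $j=0$ is entire. The term $j=1$ is $\zeta[g(y)-g(y+v)]$ plus an entire function. The remaining sum is holomorphic for $|\operatorname{Im}y|<R_0/\lambda$, because its arguments are real translates of $A^{j-1}y$.

So $g(y)-g(y+v)$ is holomorphic in that larger tube. Summing its translates and using condition 3 shows that $g$ is holomorphic there too. This contradicts the choice of $R_0$.

**Softmax readouts.** Put $\mathcal Z(x)=\sum_a\exp(\theta_a\cdot x+\gamma_a)$ and $G=-\log\mathcal Z$. The function $g$ is a polynomial in derivatives of $\mathcal Z$ divided by a power of $\mathcal Z$. Condition 1 holds because $\operatorname{Re}\mathcal Z>0$ in a thin tube. The numbers $\theta_a\cdot v$ are distinct, so one term dominates $\mathcal Z(\,\cdot+kv)$ for large $k$. This gives condition 3.

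Distinctness of the products of eigenvalues makes every mode a multiple of $\prod_i\partial_{v_i}^{\alpha_i}$, where the $v_i$ are eigenvectors of $A$. Choose a real vector $u$ exposing an edge of the convex hull of the $\theta_a$. Take $u=0$ if the hull is a segment. Let $\theta$ and $\theta+e$ be the endpoints of the edge. Then, locally uniformly on $\mathbb C^D$,
$$e^{-t\theta\cdot u}\mathcal Z(x+tu)\longrightarrow e^{\theta\cdot x}\mathcal Z_1(e\cdot x)\qquad(t\to\infty),$$
where $\mathcal Z_1$ is an exponential sum in one variable with at least two real frequencies. By Hadamard's factorization theorem, it has a complex zero.

On the complex line through $e$, take a small circle about the corresponding point. On that circle, $g(\,\cdot+tu)$ converges uniformly to a constant minus
$$\prod_i(e\cdot v_i)^{\alpha_i}\,(\log\mathcal Z_1)^{(|\alpha|)}(e\cdot x).$$
The product is nonzero by hypothesis, so the limit has a pole inside the circle. By Cauchy's formula, $g$ is not entire. This proves (N).

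For (O), fix $a\neq a'$ and a word $w$ of each length $j<D$. The log ratio of the probabilities of $wa$ and $wa'$ from state $x$ is $(\theta_a-\theta_{a'})\cdot A^jx$ plus a constant. These linear forms determine $x$, by a Vandermonde determinant in the eigenbasis. The probabilities are bounded below, so the inverse is Lipschitz.

**Density.** Approximate each $\log p_a$ in $C^\infty(\Omega)$ by a real polynomial $e_a$. Take $G(x)=t/(1+|x|^2)$ with small $t\ne0$. Conditions 1 and 3 hold, since the $b_a$ are distinct.

If $\mathcal D$ has order $k$, the coefficient of $(1+z\cdot z)^{-k-1}$ in $g$ is a nonzero multiple of the leading symbol of $\mathcal D$ at $z$. A nonzero homogeneous polynomial cannot vanish on the whole quadric $z\cdot z=-1$, since the cone over that quadric is dense. Thus $g$ has a pole, and condition 2 holds.

Normalize the weights $e^{e_a+G}$ by (7). The added terms telescope in (4), so the differences $\varphi_\omega-\varphi_{\omega'}$ are unchanged. The normalized readout therefore satisfies (N).

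The integral formula in Section 2.1 bounds the normalizing eigenfunction away from zero and bounds all its derivatives. These bounds are uniform as $e_a+G\to\log p_a$. Every limit point is a positive eigenfunction of the original Markov operator, and hence is constant. The normalized readouts thus converge to $p$ in $C^\infty(\Omega)$. □
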